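# BOUNDING EXACT RECOVERY OF NODE ATTRIBUTE DISTRIBUTIONS ON NON-COMPLETE GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much of the complete-graph recovery theorem for point-of-view (POV) distributions survives on other graphs. On the complete graph with $n$ nodes, the limiting POV distribution returns every strictly positive input, a family of dimension $n-1$. On a connected, simple, non-complete graph, the strictly positive inputs that are returned form a relatively open polytope, possibly empty. We prove that the largest possible dimension of this polytope is $n/2-\Theta(\sqrt n)$. We also prove that its members give every node mass less than $(3-\sqrt5)/2$, and that this constant is optimal. One explicit construction supplies the lower bounds for both results. For $k\ge4$, it gives a graph on $2k^2+1$ nodes whose recovered inputs are exactly an affine copy of the positive $k\times k$ doubly stochastic matrices. The results extend to every positive, graph-independent destination weighting that has complete-graph recovery. The proofs also show that the largest multiplicity of an adjacency eigenvalue in $(-1,0)$, over simple graphs on $n$ nodes, is $n/2-\Theta(\sqrt n)$.

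## 1 INTRODUCTION

A method that conditions a distribution on a graph should change the distribution when the topology is informative and leave it alone otherwise. The POV construction of Anonymous (2026) is designed around the second requirement. It weights each edge by the odds of its destination, and its recovery theorem shows that a complete graph returns the supplied distribution in the limit. That theorem leaves open whether other graphs can also go unnoticed, and on how many inputs.

Formally, let $\mathcal G$ be a connected simple graph on $n$ nodes. Let $\mathsf{Rec}(\mathcal G)$ be the set of strictly positive distributions that equal their own limiting POV distribution. We ask how large this set can be when $\mathcal G$ is not complete, and how concentrated its members can be.

The answer to the first question is arithmetic. The dimension of $\mathsf{Rec}(\mathcal G)$ is the multiplicity of an adjacency eigenvalue in $(-1,0)$. Such an eigenvalue is irrational, so its Galois conjugates have the same multiplicity, and half of the dimensions are lost. A further loss of order $\sqrt n$ follows because the adjacency matrix has entries $0$ and $1$. Our contributions are as follows:

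**Structure of recovery sets.** For connected simple non-complete graphs, we show that a nonempty recovery set is a relatively open polytope. If it contains a rational distribution, it contains nothing else.

**Largest dimension.** For $n\ge4$, the largest dimension $D(n)$ of such a recovery set satisfies
$$\frac n2-\sqrt{2n}-9\;\le\;D(n)\;\le\;\frac n2-\frac{\sqrt n}{12}.$$

**Largest mass.** The supremum of the mass of a single node, over all such recovery sets, is exactly $(3-\sqrt5)/2\approx0.382$. It is not attained.

**An absolute bound for irrational eigenvalues.** For eigenvalues of simple graphs in $(-1,0)$, we improve the multiplicity bound $n/2$ by a term of order $\sqrt n$, and show that this order is correct.

## 2 RELATED WORK

**Point-of-View Distributions.** Anonymous (2026) identifies the limiting POV distribution with a Perron vector and proves recovery on complete graphs. We use that limit as our starting point. Our recovery equation says that $P$ is an interior stationary point of $x^\top(A+\rho I)x$ on the simplex, with value equal to $\rho$. This quadratic program goes back to Motzkin & Straus (1965) and Bomze (1997), and Beretta et al. (2025) study its stationary points. The requirement that the value equal the parameter comes from the odds weighting, and it is the main constraint on our examples.

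**Eigenvalue Multiplicities.** Bell & Rowlinson (2003) proved that an eigenvalue other than $0$ and $-1$, with eigenspace of codimension $t>2$, forces $n\le t(t+1)/2$. There are versions for signed graphs (Ramezani et al., 2019) and digraphs (Gavrilyuk & Suda, 2019). The Bell–Rowlinson bound restricts multiplicities close to $n$. For irrational eigenvalues, conjugation already gives $n/2$, and Paley graphs of prime order attain $(n-1)/2$. We know of no earlier improvement of order $\sqrt n$ for the interval $(-1,0)$. Our proof uses two established ideas: counting dimensions of entrywise products (Delsarte et al., 1977), and bounding the rank of an entrywise polynomial of a matrix by its trace and Frobenius norm (Alon, 2009). We apply them after removing two conjugate eigenspaces together.

## 3 NOTATION AND PRELIMINARIES

Graphs are finite, undirected and simple unless stated otherwise, and have $n\ge2$ nodes. We write $A$ for the adjacency matrix, $I$ for the identity, $\mathbf 1$ for the all-ones vector and $J=\mathbf 1\mathbf 1^\top$. Distributions on the node-indexed attributes are column vectors, and *positive* means that every entry is strictly positive. We put
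$$\varphi=\frac{1+\sqrt5}{2},\qquad \tau=\varphi-1=\frac1\varphi,\qquad\text{so that}\quad \varphi^2=\varphi+1,\quad \tau^2=1-\tau=\frac{3-\sqrt5}{2}.$$

**POV distributions.** For a distribution $P$ with all $P_j<1$, let $W(P)_{ij}=A_{ij}P_j/(1-P_j)$. For a sequence $\mathcal P=(P^{(l)})_{l\ge1}$ of such distributions, the node-level POV distributions at level $m$ are the normalized rows of
$$\big(I+W(P^{(1)})\big)\cdots\big(I+W(P^{(m)})\big)-I .$$
Their average is the graph-level POV distribution. We use two results of Anonymous (2026).

- (Their Theorem 5.3.) If $\mathcal G$ is connected and $P^{(l)}=P$ is a constant positive sequence, all these distributions converge to the normalized left Perron vector of $W(P)$. This limit is written $\mathsf{pov}(\mathcal G,P,\infty)$.
- (Their Theorem 5.4.) If $\mathcal G$ is complete and $P^{(l)}\to P$ with all $P_j<1$, they converge to $P$.

**Definition 3.1.** The *recovery set* of a connected graph $\mathcal G$ is
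$$\mathsf{Rec}(\mathcal G)=\{P\text{ positive}:\ \mathsf{pov}(\mathcal G,P,\infty)=P\}.$$
For $n\ge4$, $D(n)$ is the largest affine dimension of a nonempty recovery set of a connected non-complete graph on $n$ nodes.

A cycle recovers the uniform distribution, so $D(n)\ge0$. All proofs are in Appendix A.

## 4 RECOVERY SETS OF ATTRIBUTED GRAPHS

### 4.1 THE RECOVERY EQUATION

We first reduce recovery to a linear condition. We also check that Definition 3.1 captures the full conclusion of the complete-graph theorem.

**Theorem 4.1** (Recovery equation). *For a connected graph $\mathcal G$ and a positive distribution $P$, the following are equivalent.*

1. *$P\in\mathsf{Rec}(\mathcal G)$.*
2. *For some real $\rho$,*
$$(A+\rho I)P=\rho\mathbf 1. \tag{1}$$
3. *For every sequence $P^{(l)}\to P$ with entries less than $1$, the node-level and graph-level POV distributions converge to $P$.*

One might hope to obtain different recovery sets by replacing the odds with other weights. The complete-graph requirement rules this out.

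**Proposition 4.2.** *Let $P$ be a positive distribution and $w$ a positive vector. If $P^\top$ is a left Perron vector of $(J-I)\,\mathrm{diag}(w)$, then $A\,\mathrm{diag}(w)$ is a positive multiple of $W(P)$ for every graph on $n$ nodes.*

Thus all positive, graph-independent destination weightings with complete-graph recovery have the same limits on connected graphs, and hence the same recovery sets.

### 4.2 GEOMETRY OF THE RECOVERY SET

**Theorem 4.3** (Structure). *Let $\mathcal G$ be connected and non-complete, and let $P\in\mathsf{Rec}(\mathcal G)$. The number $\rho$ in (1) lies in $(0,1)$ and is the same for all members of $\mathsf{Rec}(\mathcal G)$. The space $\ker(A+\rho I)$ is orthogonal to $\mathbf 1$, and*
$$\mathsf{Rec}(\mathcal G)=\big(P+\ker(A+\rho I)\big)\cap\mathbb R^n_{>0}.$$
*In particular, $\dim\mathsf{Rec}(\mathcal G)$ is the multiplicity of $-\rho$ as an eigenvalue of $A$. If this dimension is positive, then $\rho$ is an irrational algebraic integer, and every member of $\mathsf{Rec}(\mathcal G)$ has an irrational entry.*

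We call $\rho$ the *recovery parameter*. In a sparse graph it is small, which forces its algebraic degree to be large.

**Corollary 4.4.** *If $\mathcal G$ is connected and non-complete, has maximum degree $\Delta$, and has nonempty recovery set, then*
$$\dim\mathsf{Rec}(\mathcal G)\le\frac{n\log\Delta}{\log(n-1)}.$$

## 5 LIMITS OF RECOVERY ON NON-COMPLETE GRAPHS

The dimension bound follows from a statement about arbitrary simple graphs.

**Theorem 5.1** (Absolute bound in $(-1,0)$). *For every graph on $n$ nodes and every $\theta\in(-1,0)$,*
$$\dim\big(\ker(A-\theta I)\cap\mathbf 1^\perp\big)\le\frac n2-\frac{\sqrt n}{12}.$$

The interval matters. For Paley graphs, the two conjugate eigenvalues have mean $-1/2$. When a quadratic eigenvalue lies in $(-1,0)$, the mean of the pair lies outside $[-1,0]$, and the proof turns this into a lower bound on a trace.

The second restriction concerns individual distributions.

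**Theorem 5.2** (Mass bound). *If $\mathcal G$ is connected and non-complete and $P\in\mathsf{Rec}(\mathcal G)$, then $P_v<(3-\sqrt5)/2$ for every node $v$.*

Among connected graphs, recovery of one positive distribution with a mass of at least $(3-\sqrt5)/2$ therefore certifies completeness. By Theorem 4.3, so does recovery of two distinct positive rational distributions.

## 6 GRAPHS ATTAINING THE LIMITS

### 6.1 RECOVERING DOUBLY STOCHASTIC MATRICES

The construction places two nodes in each cell of a grid, with masses in the ratio $1:\varphi$. At parameter $\tau$, the mass of a cell then cancels from both of its recovery equations, and only row and column sums remain. One further node balances the equations.

**Definition 6.1.** Let $k\ge4$ and $S\subseteq\mathbb Z_k\times\mathbb Z_k$. The graph $\mathcal G_{k,S}$ has nodes $u_s,w_s$ for $s\in S$, and one further node $*$. For $s=(i,j)$ and $s'=(i',j')$ in $S$:

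- $u_s\sim u_{s'}$ if and only if $i'\ne i$ and $j'\ne j$;
- $w_s\sim w_{s'}$ if and only if $i'=i\pm1$;
- $u_s\sim w_{s'}$ if and only if $s'\ne s$ and $i'\ne i+1$;
- $*$ is adjacent to every $w_s$ and to no $u_s$.

We write $\mathcal G_k$ when $S$ is the whole grid. For a doubly stochastic matrix $z$ with support $S$, define the distribution $P^z$ by
$$P^z(u_s)=\frac{z_s}{T},\qquad P^z(w_s)=\frac{\varphi z_s}{T},\qquad P^z(*)=\frac{\varphi(k-2-\varphi)}{T},\qquad T=\varphi(\varphi^2k-2-\varphi).$$

**Theorem 6.2.** *Let $k\ge4$, and let $z$ be a $k\times k$ doubly stochastic matrix with support $S$. Then $\mathcal G_{k,S}$ is connected and non-complete, and it recovers $P^z$ with parameter $\tau$. For the whole grid,*
$$\mathsf{Rec}(\mathcal G_k)=\{P^z:\ z\text{ is positive and doubly stochastic}\},$$
*which has dimension $(k-1)^2$.*

### 6.2 SHARP BOUNDS

**Theorem 6.3** (Extent of recovery beyond complete graphs).

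1. *For every $n\ge4$, $\quad\dfrac n2-\sqrt{2n}-9\le D(n)\le\dfrac n2-\dfrac{\sqrt n}{12}$.*
2. *The supremum of $P_v$, over all connected non-complete graphs $\mathcal G$, all $P\in\mathsf{Rec}(\mathcal G)$ and all nodes $v$, is $(3-\sqrt5)/2$.*

**Corollary 6.4.** *The largest multiplicity of an adjacency eigenvalue in $(-1,0)$, over graphs on $n$ nodes, is $n/2-\Theta(\sqrt n)$.*

**Role of the assumptions.** Simplicity is essential. For $n\ge4$, let $a=e_1-e_2$ and $b=e_3-e_4$, where the $e_i$ are standard basis vectors. The matrix $J-I+ab^\top+ba^\top$ defines a connected multigraph with edge multiplicities $0,1,2$. It satisfies (1) with $\rho=1$ whenever $P_1=P_2$ and $P_3=P_4$, a family of dimension $n-3$. Positivity is also essential: if $P$ is supported on a clique, the nodes of its support see only a complete graph.

## 7 CONCLUSION

For positive inputs on connected simple graphs, exact recovery extends beyond the complete graph to families of dimension $n/2-\Theta(\sqrt n)$ and to node masses approaching $(3-\sqrt5)/2$, and no further. Changing the graph-independent destination weights does not move these limits if complete-graph recovery is kept. We have not determined the constant in front of $\sqrt n$, and we do not know whether Corollary 4.4 has the correct order for bounded degree.

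## A PROOFS OF THE THEOREMS

### PROOF OF THEOREM 4.1

*Proof.* The matrix $W(P)$ is nonnegative and irreducible, so its positive left eigenvectors are exactly its left Perron vectors. Since
$$(P^\top W(P))_j=(AP)_j\,\frac{P_j}{1-P_j},$$
the equation $P^\top W(P)=\rho P^\top$ says that $(AP)_j=\rho(1-P_j)$ for all $j$. This is (1), so conditions 1 and 2 are equivalent. Condition 3 implies condition 1 by taking a constant sequence.

For the remaining implication we adapt the block argument that Anonymous (2026) uses on complete graphs. Assume condition 1, and put
$$K=I+W(P),\qquad K_l=I+W(P^{(l)}),\qquad R_m=K_1\cdots K_m.$$
The matrix $K$ is primitive with left Perron vector $P^\top$. Given $\varepsilon>0$, fix $L$ such that every normalized row of $K^L$ is within $\varepsilon$ of $P^\top$ in $\ell_1$. Since $K_l\to K$, for large $m$ the normalized rows of $K_{m-L+1}\cdots K_m$ are within $2\varepsilon$ of $P^\top$. Each normalized row of $R_m$ is a convex combination of these rows. Hence the normalized rows of $R_m$ converge to $P^\top$.

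There is $c>0$ such that $K_l\mathbf 1\ge(1+c)\mathbf 1$ for all large $l$. The row sums of $R_m$ therefore tend to infinity, and subtracting $I$ does not change the limit. □

### PROOF OF PROPOSITION 4.2

*Proof.* If $\lambda>0$ is the Perron eigenvalue, then $(1-P_j)w_j=\lambda P_j$ for every $j$. Thus $A\,\mathrm{diag}(w)=\lambda W(P)$. □

### PROOF OF THEOREM 4.3

*Proof.* For every $j$ we have $\rho=(AP)_j/(1-P_j)$. This is positive because $j$ has a neighbor. Choosing $j$ with a non-neighbor gives $\rho<1$.

Let $Q\in\mathsf{Rec}(\mathcal G)$ have parameter $\sigma$. By (1) and the symmetry of $A$,
$$\rho(1-Q^\top P)=Q^\top AP=\sigma(1-Q^\top P).$$
Since $Q^\top P<1$, we get $\rho=\sigma$.

If $x\in\ker(A+\rho I)$, then $\rho\mathbf 1^\top x=P^\top(A+\rho I)x=0$. Hence every positive vector in $P+\ker(A+\rho I)$ is a distribution satisfying (1). Conversely, two solutions of (1) differ by a kernel vector. This proves the formula for $\mathsf{Rec}(\mathcal G)$, and the dimension statement follows because $P$ is positive.

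If the kernel is nonzero, $-\rho$ is a root of the monic integer polynomial $\det(xI-A)$. It lies in $(-1,0)$, so it is irrational. A rational member $Q$ of $\mathsf{Rec}(\mathcal G)$ would make $\rho=(AQ)_j/(1-Q_j)$ rational. □

### PROOF OF COROLLARY 4.4

*Proof.* Let $d=\dim\mathsf{Rec}(\mathcal G)$. We may assume $d\ge1$, and we have $\Delta\ge2$. Summing the coordinates of (1) gives
$$\rho(n-1)=\sum_jP_j\deg(j)\le\Delta.$$
Let $g$ be the algebraic degree of $-\rho$. Its $g$ conjugates are eigenvalues of multiplicity $d$, so $gd\le n$. Each has absolute value at most $\Delta$, and their product is a nonzero integer. Therefore
$$1\le\rho\,\Delta^{g-1}\le\frac{\Delta^g}{n-1},$$
and $g\ge\log(n-1)/\log\Delta$. □

### PROOF OF THEOREM 5.1

*Proof.* Write $\mathcal E_\lambda=\ker(A-\lambda I)\cap\mathbf 1^\perp$ and $d=\dim\mathcal E_\theta$. We may assume $d\ge1$. Then $\theta$ is an algebraic integer of degree $g\ge2$, and its conjugates are real.

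The space $\mathcal E_\theta$ is the kernel of the matrix obtained by stacking $A-\theta I$ on $\mathbf 1^\top$. Field isomorphisms preserve rank, so $\dim\mathcal E_{\theta'}=d$ for every conjugate $\theta'$. These spaces are mutually orthogonal and lie in $\mathbf 1^\perp$, so $gd\le n-1$. If $g\ge3$, then $d\le n/3\le n/2-\sqrt n/12$. From now on let $g=2$, let $\theta'$ be the other conjugate, and put $t=n-2d\ge1$.

**Position of the conjugate.** Since $\theta\theta'$ is a nonzero integer, $|\theta'|>1$. On $\mathbf 1^\perp$, the adjacency matrix $J-I-A$ of the complement acts as $-I-A$. Complementation thus replaces $(\theta,\theta')$ by $(-1-\theta,-1-\theta')$ and preserves $d$ and the interval $(-1,0)$. We may therefore assume $\theta'>0$, and hence $\theta'>1$.

The numbers $a=\theta+\theta'$ and $b=-\theta\theta'$ are then positive integers, and $b<\theta'<a+1$. Consequently,
$$a\ge1,\qquad\theta'<a+1,\qquad\theta^2+\theta'^2=a^2+2b\le a(a+2). \tag{2}$$

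**A matrix of small rank.** Let $E$ and $E'$ be the orthogonal projections onto $\mathcal E_\theta$ and $\mathcal E_{\theta'}$. Put
$$B=\theta E+\theta'E',\qquad L=A-B,\qquad F=(\mathcal E_\theta\oplus\mathcal E_{\theta'})^\perp.$$
The space $F$ has dimension $t$ and contains $\mathbf 1$. The symmetric matrix $L$ vanishes on $F^\perp$, so its columns lie in $F$.

Define the symmetric matrix $M$ by $M_{ij}=L_{ij}(L_{ij}-1)$. Each column of $M$ is the entrywise product of two vectors of $F$. Such products lie in the span of the $\binom{t+1}2$ pairwise products of a basis of $F$. Hence
$$\operatorname{rank}M\le\binom{t+1}2. \tag{3}$$

**The same matrix has large rank.** Since $A_{ij}^2=A_{ij}$,
$$M_{ij}=B_{ij}\,(B_{ij}+1-2A_{ij}).$$
We have $A_{ii}=0$ and $\operatorname{tr}B=ad$. By Cauchy–Schwarz and $2d\le n$,
$$\operatorname{tr}M=\sum_i(B_{ii}^2+B_{ii})\ge\frac{a^2d^2}{n}+ad\ge\frac{a(a+2)d^2}{n}.$$
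Every entry of $B$ has absolute value at most the operator norm $\theta'$. By (2), $|M_{ij}|\le(a+2)|B_{ij}|$, and so
$$\|M\|_F^2\le(a+2)^2\,d\,(\theta^2+\theta'^2)\le a(a+2)^3d.$$
Cauchy–Schwarz applied to the nonzero eigenvalues of $M$ now gives
$$\operatorname{rank}M\ge\frac{(\operatorname{tr}M)^2}{\|M\|_F^2}\ge\frac{a}{a+2}\cdot\frac{d^3}{n^2}\ge\frac{d^3}{3n^2}. \tag{4}$$

**Comparison.** Suppose $d>n/2-\sqrt n/12$, so that $1\le t<\sqrt n/6$. Then $n>36$ and $t<n/36$, so $d>35n/72$. By (3) and (4),
$$\frac n{36}>t^2\ge\binom{t+1}2\ge\frac{d^3}{3n^2}>\frac13\Big(\frac{35}{72}\Big)^3n>0.038\,n,$$
a contradiction. □

### PROOF OF THEOREM 5.2

*Proof.* Let $p=P_v$, and let $\rho\in(0,1)$ be the recovery parameter. Let $X$ be the set of neighbors of $v$, and $Y$ the set of the remaining nodes other than $v$. By (1) at $v$, their masses are
$$x=\rho(1-p),\qquad y=(1-\rho)(1-p).$$
In particular, both sets are nonempty.

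For $i\in X$ we have $p\le(AP)_i<\rho$. For $j\in Y$ we have $\rho(1-P_j)=(AP)_j\le1-p-P_j$, so $p\le(1-\rho)(1-P_j)<1-\rho$. Thus $p<\rho<1-p$, and
$$s:=\rho(1-\rho)>p(1-p). \tag{5}$$

We estimate $\beta=\sum_{i\in X,\,j\in Y}A_{ij}P_iP_j$ from both sides. For $i\in X$,
$$\sum_{j\in Y}A_{ij}P_j\le(AP)_i-p<\rho-p.$$
For $j\in Y$,
$$\sum_{i\in X}A_{ij}P_i\ge(AP)_j-(y-P_j)=\rho-y+(1-\rho)P_j>\rho-y.$$
Hence $y(\rho-y)<\beta<x(\rho-p)$. Dividing by $1-p$ gives
$$(1-\rho)\big(\rho-(1-\rho)(1-p)\big)<\rho(\rho-p).$$
This rearranges to $p(1-s)<1-3s$, that is, $s(3-p)<1-p$. With (5) we obtain $p(3-p)<1$. Since $p<1$, it follows that $p<(3-\sqrt5)/2$. □

### PROOF OF THEOREM 6.2

*Proof.* Every row of the grid meets $S$. Thus $u_{(i,j)}$ is adjacent to some $w_{s'}$ in row $i+2$, and every $w_{s'}$ is adjacent to $*$. The graph is therefore connected. It is non-complete because $*\not\sim u_s$.

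**Recovery of $P^z$.** Put $q=TP^z$ and $C=\varphi^2k-2-\varphi=\tau T$. The vector $q$ is positive because $k\ge4>2+\varphi$. The entries of $z$ sum to $k$, so
$$\mathbf 1^\top q=\varphi^2k+\varphi(k-2-\varphi)=T.$$
Since all row and column sums of $z$ equal $1$, the coordinates of $(A+\tau I)q$ are
$$\begin{aligned}
\text{at }u_s:&\quad (k-2+z_s)+\varphi(k-1-z_s)+\tau z_s=C,\\
\text{at }w_s:&\quad (k-1-z_s)+2\varphi+\varphi(k-2-\varphi)+\tau\varphi z_s=C,\\
\text{at }*:&\quad \varphi k+\tau\varphi(k-2-\varphi)=C.
\end{aligned}$$
Here we used $1-\varphi+\tau=0$, $\tau\varphi=1$ and $\varphi^2=\varphi+1$. Dividing by $T$ gives (1) with $\rho=\tau$.

**No other distributions on the whole grid.** Consider a vector in $\ker(A+\tau I)$ for $\mathcal G_k$, with values $x_s$ at $u_s$, $y_s$ at $w_s$ and $h$ at $*$. Let $X=\sum_sx_s$ and $Y=\sum_sy_s$. Let $r_i$ and $c_j$ be the row and column sums of $x$, and let $r'_i$ be the row sums of $y$. Put $\delta_s=\varphi x_s-y_s$.

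Theorem 4.3 gives $X+Y+h=0$, and the equation at $*$ gives $Y=-\tau h$. Hence $X=-\tau^2h$ and $\sum_s\delta_s=0$. The equations at $u_{(i,j)}$ and $w_{(i,j)}$ become
$$\delta_{ij}=h+r_i+c_j+r'_{i+1},\qquad \tau\delta_{ij}=\tau h-r_{i-1}+r'_{i-1}+r'_{i+1}. \tag{6}$$
Summing the first equation over all cells gives $kh(k-2\tau^2-\tau)=0$. Since $2\tau^2+\tau<2$, we get $h=X=Y=0$.

By the second equation, $\delta_{ij}=\delta_i$ depends only on $i$. By the first, $c_j$ is then constant, and hence zero. Summing the definition of $\delta$ along a row gives
$$k\delta_i=\varphi r_i-r'_i. \tag{7}$$

Expand $(\delta_i)$, $(r_i)$ and $(r'_i)$ in the characters $i\mapsto\omega^i$, where $\omega^k=1$. The coefficients for $\omega=1$ vanish because the three totals are zero. For $\omega\ne1$, denote the coefficients by $\delta,r,r'$ and put $\xi=\omega+\bar\omega$. Equations (6) and (7) give
$$r=\delta-\omega r',\qquad(\tau+\bar\omega)\delta=(1+\xi)r',\qquad(\varphi-k)\delta=(1+\varphi\omega)r'.$$
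A nonzero solution requires $(\tau+\bar\omega)(1+\varphi\omega)=(1+\xi)(\varphi-k)$. The left side equals $\xi+\tau+\varphi$, so this would mean
$$\xi=-\frac{k+\tau}{k-\tau}.$$
This element of $\mathbb Q(\sqrt5)$ has norm $(k^2-k-1)/(k^2+k-1)\in(0,1)$. That is impossible, because $\omega+\bar\omega$ is an algebraic integer.

All coefficients therefore vanish. Every kernel vector has $h=0$ and $y=\varphi x$, and $x$ has zero row and column sums. By Theorem 4.3, every recovered distribution is of the form $P^z$ with $z$ positive and doubly stochastic. The map $z\mapsto P^z$ is affine and injective, so the dimension is $(k-1)^2$. □

### PROOF OF THEOREM 6.3

To obtain graphs of every order, we first allow grids with missing cells.

**Lemma A.1.** *For every $N\ge10$, there are $k\ge4$ and $S$ with $|S|=N$ such that $\mathcal G_{k,S}$ is connected and non-complete, has recovery parameter $\tau$, and satisfies $\dim\mathsf{Rec}(\mathcal G_{k,S})>N-2\sqrt N-1$.*

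*Proof.* Take $k=\lceil\sqrt N\rceil\ge4$. Then $2k\le(k-1)^2+1\le N\le k^2$. Choose any $S$ of size $N$ that contains all cells $(i,i)$ and $(i,i+1)$.

These $2k$ cells form a Hamilton cycle in the bipartite graph of rows and columns. Deleting one row and one column from this cycle leaves paths with even numbers of nodes, and such paths have perfect matchings. Thus every cell of $S$ lies in a permutation matrix supported in $S$. The average of these permutation matrices is doubly stochastic with support exactly $S$.

The row and column equations have rank at most $2k-1$. Their positive solutions in $\mathbb R^S$ therefore form a set of dimension at least $N-2k+1>N-2\sqrt N-1$. Apply Theorem 6.2. □

These graphs have odd order. The next lemma changes the parity.

**Lemma A.2.** *If a connected non-complete graph on $n$ nodes has a recovery set of dimension $d$ with parameter $\tau$, then $D(n+15)\ge d$.*

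*Proof.* Form a graph $\mathcal H$ from $K_6$ and the complement of the Petersen graph, which is $6$-regular on $10$ nodes. Join the two parts by two node-disjoint copies of $K_{3,5}$, with the sides of size three in $K_6$. Give weight $1$ to each node of $K_6$ and weight $\varphi$ to each other node. Applying $A_{\mathcal H}+\tau I$ gives, on the two parts respectively,
$$5+5\varphi+\tau=4+6\varphi,\qquad3+6\varphi+\tau\varphi=4+6\varphi.$$
Moreover, $4+6\varphi=\tau(6+10\varphi)$. The normalized weights thus form a positive distribution $Q$ with $(A_{\mathcal H}+\tau I)Q=\tau\mathbf 1$.

In the given graph, replace a node $v$ by $\mathcal H$, and join every node of $\mathcal H$ to all former neighbors of $v$. The new graph is connected and non-complete and has $n+15$ nodes. Given a recovered distribution $P$, spread the mass $P_v$ over $\mathcal H$ according to $Q$. Equation (1) is unchanged outside $\mathcal H$. At a node of $\mathcal H$, its left side is $(AP)_v+\tau P_v=\tau$. This defines an injective affine map into the new recovery set. □

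We now prove Theorem 6.3.

*Proof.* The upper bound in part 1 follows from Theorems 4.3 and 5.1.

For $4\le n\le34$, the claimed lower bound is negative and so holds trivially. For odd $n\ge35$, apply Lemma A.1 with $N=(n-1)/2$. For even $n\ge36$, apply it with $N=(n-16)/2\ge10$, and then apply Lemma A.2. In both cases $n/2-8\le N\le n/2$, so
$$D(n)>N-2\sqrt N-1\ge\frac n2-\sqrt{2n}-9.$$

For part 2, Theorem 5.2 gives the upper bound. On $\mathcal G_k$, every recovered distribution satisfies
$$P^z(*)=\frac{k-2-\varphi}{\varphi^2k-2-\varphi}\;\longrightarrow\;\frac1{\varphi^2}=\frac{3-\sqrt5}{2}\qquad(k\to\infty).$$
□

### PROOF OF COROLLARY 6.4

*Proof.* Intersecting an eigenspace with $\mathbf 1^\perp$ lowers its dimension by at most one. By Theorem 5.1, an eigenvalue in $(-1,0)$ therefore has multiplicity at most $n/2-\sqrt n/12+1$. By Theorems 4.3 and 6.3, for $n\ge35$ some graph on $n$ nodes has such an eigenvalue with multiplicity at least $n/2-\sqrt{2n}-9$. □
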